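# Active Risk Estimation with an Unknown Conditional Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sawade et al. (2010) found the sampling distribution that minimizes the asymptotic variance of an importance-weighted risk estimate. It depends on the unknown conditional distribution of the labels, and it is optimal only for one estimator under independent draws. We determine the smallest error that can be reached when the conditional is unknown. The answer is an exact local minimax constant over all adaptive labeling processes and all estimators, for bounded losses and every finite limiting ratio of labels to pool size. A single unbiased algorithm attains it for every test distribution. The constant never exceeds the Neyman variance that current methods aim for, and it can be smaller by an arbitrary factor. For zero-one loss, a new inequality for sequential estimation gives the constant in closed form until the pool begins to run out.

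## 1. Introduction

Evaluating a predictive model takes labels, and fewer are needed if they are spent where the loss is most variable. Sawade et al. (2010) derived the best instrumental distribution for this purpose. Their formula contains the true conditional $p(y|\mathbf x)$, which they replace by the model's own prediction. Three situations show what this leaves open.

First, the model may be badly calibrated. Its confidence is then informative, but the plug-in distribution can be worse than uniform sampling.

Second, instances with equal confidence may behave differently. One prompt always draws the same answer from a language model, while another draws a different answer each time. Only labels reveal which is which.

Third, the budget may be comparable to the size of the pool. Instances can then be labeled several times, but not often enough to learn their individual variances.

Later work treats the first situation by learning the sampling distribution from the labels. The other two call for a decision, after each label, on whether to query the same instance again. Adaptive stratified sampling settles this question when the number of labels per instance tends to infinity. We settle it when that number stays bounded, including the usual case of a pool much larger than the budget.

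Section 2 states the problem. Section 3 derives the optimal error, an algorithm that attains it, and confidence intervals. Section 4 compares the optimum with earlier bounds. Section 5 reviews related work and Section 6 concludes. The longer proofs are in the appendix.

## 2. Problem Setting

A fixed model $f$ is evaluated under a test distribution $p(\mathbf x,y)$ with a loss $\ell\in[0,1]$. Each instance has a visible *score* $z$ in a standard Borel space. The score may be the model's confidence, a feature vector, or $\mathbf x$ itself. The instance also has an unknown *loss distribution* $\nu$, the law of $\ell(f(\mathbf x),y)$ for $y\sim p(y|\mathbf x)$, with mean $\mu$ and standard deviation $\sigma$.

We call the law $G$ of $(z,\nu)$ the *profile*, and make no assumption about it. A profile is *zero-one* if all losses lie in $\{0,1\}$. Write

$$R=\mathbb E\mu,\qquad e(z)=\mathbb E[\ell\mid z],\qquad s(z)^2=\operatorname{Var}[\ell\mid z],\qquad \kappa=\mathbb E(\mu-e(z))^2 .$$

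The pool $D$ consists of $m$ independent instances and has risk $R_D=\frac1m\sum_i\mu_i$. A *process* sees all scores and makes at most $n$ queries. A query names an instance $i$, possibly one named before, and returns an independent loss drawn from $\nu_i$. Queries may be randomized and may depend on all earlier answers. The process ends with an arbitrary estimate $\hat R$, whose error is

$$\operatorname{MSE}_G=\mathbb E(\hat R-R_D)^2 .$$

When $n/m\to0$, replacing $R_D$ by $R$ does not affect the asymptotic results.

Sawade et al. draw instances independently from a distribution $q$ and use the self-normalized importance-weighted average. Their Theorem 1 states that its asymptotic variance is minimized by $q^*(\mathbf x)\propto p(\mathbf x)\sqrt{\mathbb E[(\ell-R)^2\mid\mathbf x]}$. The minimum, and the minimum when $q/p$ may depend only on the score, are

$$\sigma^2_{\rm oracle}=\Big(\mathbb E\sqrt{\sigma^2+(\mu-R)^2}\Big)^2,\qquad \sigma^2_{\rm score}=\Big(\mathbb E\sqrt{s^2+(e-R)^2}\Big)^2 .$$

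Stratification or control variates reduce the latter to the Neyman variance $(\mathbb Es)^2$.

A process tailored to one profile can simply guess the answer, so we use the standard local minimax criterion. Let $d(G,G')$ be the infimum of $\mathbb E\,W_1(\nu,\nu')$ over couplings with equal scores, where $W_1$ is the Wasserstein distance. For zero-one profiles, this is the average change in the error probabilities. We seek the process that minimizes

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{d(G,G')\le\delta} n\operatorname{MSE}_{G'}\qquad\text{when } n/m\to c\in[0,\infty). \tag{1}$$

## 3. Optimal Active Risk Estimation

Suppose each instance contributes an estimate of its own mean loss. Averaging reduces the variance of these contributions but not a bias that they share. We therefore start from unbiased rules for a single instance. Theorem 1 will show that nothing is lost by doing so.

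Fix nested partitions $\mathcal A_k$ of the score space, with at most $2^k$ cells, that generate its Borel sets. *Rounding at level $k$* replaces a loss $y$ by $2^{-k}\lfloor2^ky+\zeta\rfloor$, with $\zeta$ uniform on $[0,1)$. It preserves the mean and leaves grid points unchanged.

A *plan of order $k$* sees the cell in $\mathcal A_k$ of one instance and queries its losses $Y_1,Y_2,\dots$, rounded at level $k$. It may randomize. It stops after $\tau\in\{0,\dots,k\}$ queries and returns $U\in[-k,k]$, subject to

$$\mathbb E[U\mid z,\nu]=\mu\qquad\text{for every }(z,\nu).$$

Coarse rounding can be simulated from fine rounding, so a plan also has every higher order. The cost and variance of a plan $\pi$ are $t_G(\pi)=\mathbb E\tau$ and $v_G(\pi)=\mathbb E(U-\mu)^2$. Taking infima over plans of all orders, define

$$V(G,c)=c\,\inf\{v_G(\pi):t_G(\pi)\le c\}\quad(c>0),\qquad V(G,0)=\inf_\pi\ t_G(\pi)\,\big(v_G(\pi)+\kappa\big). \tag{2}$$

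With the infimum over plans that ignore the score, also define

$$\rho(z)=\inf_\pi\sqrt{\mathbb E[\tau\mid z]\,\operatorname{Var}[U\mid z]} .$$

**Lemma 1** (Variance of Optimal Plans)**.** *The function $V(G,\cdot)$ is continuous on $[0,\infty)$. It equals $(\mathbb E\rho)^2$ at $c=0$ and tends to $(\mathbb E\sigma)^2$ as $c\to\infty$. For all $c$,*

$$\max\big\{(\mathbb E\sigma)^2,\ (\mathbb E\rho)^2-c\kappa\big\}\ \le\ V(G,c)\ \le\ (\mathbb E\rho)^2\ \le\ (\mathbb Es)^2\ \le\ \sigma^2_{\rm score}. \tag{3}$$

The appendix contains the proof.

### 3.1. Optimal Sampling Process

The main result identifies $V(G,c)$ as the minimum of (1).

**Theorem 1** (Optimal Sampling Process)**.** *Let $n\to\infty$ and $n/m\to c\in[0,\infty)$, and let $G$ be any profile.*

*(a) Algorithm 1 below does not depend on $G$, makes at most $n$ queries, and satisfies $\mathbb E[\hat R\mid D]=R_D$ and*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{d(G,G')\le\delta} n\operatorname{MSE}_{G'}\le V(G,c).$$

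*(b) For every $\delta>0$, every sequence of processes, biased or not, satisfies*

$$\liminf_{n\to\infty}\ \sup_{d(G,G')\le\delta} n\operatorname{MSE}_{G'}\ge V(G,c).$$

*If $G$ is zero-one, the supremum in (b) may be restricted to zero-one profiles.*

The proof is given in the appendix. For a large pool ($c=0$), the optimal share of labels is

$$q^*(z)\ \propto\ p(z)\,\inf_\pi\sqrt{\mathbb E[\tau\mid z]\,\operatorname{Var}[U\mid z]} . \tag{4}$$

The square-root rule of Sawade et al. thus survives, with the second moment of one loss replaced by the best product of cost and variance.

For zero-one loss this product can be found exactly. One might expect a gain from relabeling instances that appear noisy. The next theorem rules it out.

**Theorem 2** (Sequential Estimation under Mixing)**.** *Let $\eta$ have any distribution on $[0,1]$, with mean $e$. Given $\eta$, let $Y_1,Y_2,\dots$ be independent Bernoulli$(\eta)$ variables. Let $\tau$ be a bounded stopping time and $U$ a bounded estimate based on $Y_1,\dots,Y_\tau$, both possibly randomized. If $\mathbb E[U\mid\eta]=\eta$ for all $\eta\in[0,1]$, then*

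$$\mathbb E\tau\cdot\operatorname{Var}U\ \ge\ e(1-e).$$

Equality holds for $\tau=1$ and $U=Y_1$. For constant $\eta$, this is the inequality of Wolfowitz (1947). Applying his inequality conditionally on $\eta$ does not give the general case, because it allows the number of labels to depend on $\eta$ at no cost. The appendix gives the proof.

**Derivation 1** (Optimal Sampling for zero-one loss)**.** *For a zero-one profile, $\rho=s=\sqrt{e(1-e)}$. If $c\,s(z)\le\mathbb Es$ almost surely, then*

$$V(G,c)=\Big(\mathbb E\sqrt{e(1-e)}\Big)^2-c\,\kappa ,$$

*and this value is approached by plans that never label an instance twice.*

*Proof.* Theorem 2, conditionally on $z$, gives $\rho=s$. Lemma 1 then gives the lower bound and settles the cases $c=0$ and $\mathbb Es=0$.

Otherwise $c\le1$. For $\xi\in(0,1)$, let $a(z)=(1-\xi)c\,s(z)/\mathbb Es+\xi c\le1$. Let $a_A$ and $e_A$ be the means of $a$ and $e$ on a cell $A\in\mathcal A_j$. With probability $a_A$, query once and return $e_A+(Y_1-e_A)/a_A$. Otherwise return $e_A$. This plan has cost $c$. By martingale convergence as $j\to\infty$, its variance satisfies

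$$\mathbb E\frac{(Y_1-e_A)^2}{a_A}-\mathbb E(\mu-e_A)^2\ \to\ \mathbb E\frac{s^2}{a}-\kappa\ \le\ \frac{(\mathbb Es)^2}{(1-\xi)c}-\kappa .$$

Let $\xi\to0$. □

With a third loss value, relabeling can help without limit.

**Derivation 2** (Sampling for a three-valued loss)**.** *Let $w\le1/4$ be a power of two, and let the score be constant. Suppose a fraction $1-w$ of the instances always have loss $0$. The others have loss $1$ with probability $w$ and loss $w$ otherwise. Then, for every $c$,*

$$V(G,c)\le10w^3,\qquad\text{whereas}\qquad(\mathbb Es)^2=\sigma^2_{\rm score}\ge\tfrac34w^2 .$$

*Proof.* Since $\mathbb E\ell^2\ge w^2$ and $R\le2w^2$, we have $s^2\ge\frac34w^2$.

Consider the plan that queries once and returns $0$ if the loss is $0$. Otherwise it continues to a total of $1/w$ queries and returns the mean of the nonzero losses. Given their positions, the nonzero losses are identically distributed, so the plan is unbiased for every $\nu$. Under $G$ its cost is at most $2$, and $\mathbb EU^2\le w(4w^2+w^2)$. Hence $\rho^2\le10w^3$, and (3) applies. □

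It remains to find a good plan without knowing $G$. The *record* of an instance consists of its cell in $\mathcal A_k$ and $k+2$ rounded losses. For every plan of order $k$,

$$v_G(\pi)=\mathbb E\big[(U-Y_{k+1})(U-Y_{k+2})\big].$$

Cost and variance are therefore linear in the law of the record. Let $\hat t$ and $\hat v$ be their values under the empirical law of a pilot sample.

**Algorithm 1** Sequential Active Risk Estimation

**Input:** scores of the pool, budget $n$. **Output:** risk estimate $\hat R$.

1. Set $k=\lceil(\log n)^{1/3}\rceil$, $\varepsilon=n^{-1/8}$, $m_0=\lceil\sqrt n\rceil$ and $M=\min\{m,\lceil n\sqrt k\rceil\}$.
2. Draw $M$ instances uniformly without replacement and number them $1,\dots,M$.
3. For $i\le m_0$, query the record of instance $i$ and let $U_i$ be its first loss.
4. Choose a plan $\hat\pi$ of order $k$ that minimizes $\hat v$ subject to $\hat t\le n/M-2\varepsilon$.
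5. For $i=m_0+1,\dots,M$:
   - If more than $k$ queries remain, run $\hat\pi$ on instance $i$ to obtain $U_i$.
   - Otherwise query a uniformly chosen instance among $i,\dots,M$ once, set $U_i,\dots,U_M$ to that loss, and leave the loop.
6. Return $\hat R=\frac1M\sum_{i\le M}U_i$.

If $m\le m_0$ or $n\le m_0(k+2)$, the algorithm instead returns the loss of one uniformly drawn instance. If Step 4 is infeasible, it uses the plan $U=Y_1$.

Step 4 is a convex program with $n^{o(1)}$ variables. For each cell and string of losses, let $\alpha$ be the probability of stopping exactly at the end of that string when it is shown, and let $\beta$ be $\alpha$ times the output there. Randomizing the output cannot help. All constraints are linear in $(\alpha,\beta)$, and $\hat v$ is a linear function plus a nonnegative combination of the terms $\beta^2/\alpha$.

### 3.2. Confidence Intervals

The pilot also supplies the variance estimate needed for an interval.

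**Corollary 1.** *In the setting of Theorem 1, if $V(G,c)>0$, then $\sqrt{M/\hat v(\hat\pi)}\,(\hat R-R_D)$ converges in distribution to $\mathcal N(0,1)$.*

The proof follows that of Theorem 1(a) in the appendix. For example, $\hat R\pm1.96\sqrt{\hat v(\hat\pi)/M}$ has asymptotic coverage 95%.

## 4. Analytical Comparison

**Sufficient scores.** Suppose the score determines $\nu$, as it does when $z=\mathbf x$. Then $s=\sigma$, and (3) gives $V=(\mathbb E\sigma)^2$, the classical Neyman value. Algorithm 1 reaches it with no model of the conditional and no smoothness assumption. It is strictly below $\sigma^2_{\rm oracle}$ unless $\mu$ is constant.

**Insufficient scores.** Here neither earlier benchmark is correct in general. In Derivation 2, the Neyman variance $(\mathbb Es)^2$ is too large by a factor of order at least $1/w$.

The oracle variance can be too small by the same order. Take zero-one loss and a constant score. Let a fraction $w$ of the instances err with probability $1/2$, and let the rest never err. Then $\sigma^2_{\rm oracle}\le\frac32w^2$, but for $c\le1$ Derivation 1 gives

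$$V(G,c)=\tfrac w2\big(1-\tfrac w2\big)-\tfrac c4\,w(1-w)\ \ge\ \tfrac w4 .$$

In this example, no process improves to first order on uniform sampling without replacement until the budget exceeds the pool size.

**Finite budgets.** For unbiased processes and zero-one loss, the lower bound needs neither a limit nor a neighborhood.

**Corollary 2.** *Fix $n$ and $m$. Suppose a process has a bounded estimate and is unbiased on every pool with zero-one losses. Then every zero-one profile satisfies*

$$n\operatorname{MSE}_G\ \ge\ V(G,n/m)\ \ge\ \Big(\mathbb E\sqrt{e(1-e)}\Big)^2-\frac nm\,\kappa .$$

*Proof.* Split a pool of size $rm$ into $r$ blocks, run the process on each, and average. This uses at most $rn$ queries and has error $\operatorname{MSE}_{G'}/r$ under every zero-one $G'$. Theorem 1(b), with $r\to\infty$, shows that the supremum of $n\operatorname{MSE}_{G'}$ over zero-one $G'$ within distance $\delta$ is at least $V(G,n/m)$.

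Under a coupling with $\mathbb E|\mu-\mu'|\le2\delta$, all answers can be made to agree except with probability $2nm\delta$, and the pool risks differ by at most $2\delta$ in mean. So $\operatorname{MSE}_{G'}$ is continuous at $G$, and we may let $\delta\to0$. The second inequality follows from (3) and $\rho=s$. □

## 5. Related Work

The closest work is Sawade et al. (2010). Its successors learn the proposal, sample without replacement, or add control variates (Kossen et al., 2021; Marchant & Rubinstein, 2021; Zrnic & Candès, 2024; Ashouritaklimi et al., 2026; Wu et al., 2026). With one label per instance and a large pool, the benchmark is the variance $(\mathbb Es)^2$ of Neyman (1934). Armstrong (2022) shows that adaptive designs with one outcome per unit cannot improve on bounds of this kind. Theorem 1 removes the restriction to one outcome.

Adaptive stratified sampling allows repeated queries if each instance is treated as a stratum (Étoré & Jourdain, 2010; Morikawa et al., 2026). For $n\ge4m$, Carpentier and Munos (2012) bound a proxy for the excess error over the oracle by $\tilde O(m^{1/3}n^{-4/3})$. When $n/m$ is bounded, this is at least of the order of the leading term, which it therefore leaves undetermined. Heinrich (2024) proves polynomial gains from adaptivity for means of arrays in mixed norms, and Derivation 2 is in that spirit.

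Estimating a sum of latent quantities by unbiased terms is the method of Robbins (1988). Zhang (2005) gives its efficiency theory for a fixed observation scheme, whereas we also optimize the scheme. Lee and Valiant (2021) estimate the fraction of positive coins in a mixture, with bounds tight up to constant factors. The ideas of optimizing a single-coin rule and of reducing fully adaptive algorithms to such rules appear in their work. Dorner and Hardt (2024) show that single labels beat majority votes for comparing classifiers. Theorem 2 reaches a related conclusion for arbitrary bounded stopping rules.

Several of our tools are classical. Unbiased sequential estimation goes back to Girshick et al. (1946) and Wolfowitz (1947). The product of cost and variance is the usual measure of simulation efficiency (Glynn & Whitt, 1992). Controlling biased estimators through the derivative of their bias follows Hodges and Lehmann (1951).

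## 6. Conclusion

We have determined the optimal first-order error of active risk estimation when the conditional distribution is unknown, and given one unbiased algorithm that attains it for every profile. For zero-one loss, the best process recalibrates the score and labels each instance at most once, as long as the pool permits. For other losses, sequential relabeling can beat the Neyman variance by any factor.

The results assume bounded losses and queries that reveal only the loss. The upper bound is asymptotic and comes with no rate, and we have not tested the algorithm empirically. In general, $V(G,c)$ is a limit of finite convex programs rather than a closed form.

## Appendix

### Proof of Lemma 1

Every plan has $\mathbb E[U\mid z]=e(z)$ and $\mathbb E(U-e)^2=v_G+\kappa$. It also makes a first query with positive probability in every cell. For $A\in\mathcal A_j$, let $e_A=\mathbb E[\mu\mid A]$. These cell means converge boundedly to $e(z)$ as $j\to\infty$.

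*Repetition.* Given a plan and $a>0$, run the plan $N$ times independently, where $N\in\{\lfloor a\rfloor,\lceil a\rceil\}$ has mean $a$. Return

$$U'=e_A+\frac1a\sum_{i\le N}(U^{(i)}-e_A).$$

This is a plan with $a$ times the cost. Since $\operatorname{Var}N\le a$,

$$\mathbb E[(U'-\mu)^2\mid z,\nu]\le\tfrac1a\,\mathbb E[(U-e_A)^2\mid z,\nu]. \tag{5}$$

If $a\le1$, the right side equals $\mathbb E[(U'-e_A)^2\mid z,\nu]$.

*Continuity.* Taking $a=c/t_G$ and $j\to\infty$ gives $V(G,c)\le V(G,0)$. If $t_G\le c$, then $cv_G\ge t_G(v_G+\kappa)-c\kappa$, so $V(G,c)\ge V(G,0)-c\kappa$. This proves continuity at $0$. A mixture of two plans is a plan, so $V(G,c)/c$ is convex, and hence continuous, on $(0,\infty)$.

*The value at zero.* Cauchy–Schwarz gives $V(G,0)\ge(\mathbb E\rho)^2$. For the converse, let $\Psi_k(P)$ be the infimum of $\sqrt{\mathbb E\tau\operatorname{Var}U}$ over score-ignoring plans of order $k$, when the first $k$ rounded losses have law $P$. It is continuous in $P$, as an infimum of equicontinuous functions. Evaluated at the conditional law given $z$, it decreases to $\rho(z)$ as $k\to\infty$.

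Fix $\xi>0$, and take first $k$ and then $j$ large. By martingale convergence, the cells $A\in\mathcal A_j$ have plans whose conditional costs $t_A$ and variances $u_A=\operatorname{Var}[U\mid A]$ satisfy $\mathbb E\sqrt{t_Au_A}\le\mathbb E\rho+\xi$. Apply repetition in each cell, with $a_A\le1$ proportional to $\sqrt{(u_A+\xi')/t_A}$. Since $\mathbb E(U'-e)^2\le\mathbb E(U'-e_A)^2$, we get

$$V(G,0)\le\mathbb E[a_At_A]\;\mathbb E[u_A/a_A]\le\Big(\mathbb E\sqrt{t_A(u_A+\xi')}\Big)^2 .$$

Let $\xi'\to0$ and then $\xi\to0$. The plan $U=Y_1$, with increasingly fine rounding, shows that $\rho\le s$.

*The oracle limit.* Let $\tilde\nu$ be the rounded loss distribution, with variance $\tilde\sigma^2\ge\sigma^2$. Differentiating the unbiasedness identity along $(1+u(y-\mu))\tilde\nu(dy)$ at $u=0$ gives

$$\mathbb E\Big[(U-\mu)\sum_{i\le\tau}(Y_i-\mu)\ \Big|\ z,\nu\Big]=\tilde\sigma^2 .$$

Wald's second identity and Cauchy–Schwarz yield $\mathbb E[\tau\mid z,\nu]\operatorname{Var}[U\mid z,\nu]\ge\sigma^2$. Hence $t_Gv_G\ge(\mathbb E\sigma)^2$.

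Conversely, take $r$ losses rounded at level $r$, with empirical standard deviation $\hat\sigma$. Return the mean of $\lceil a(\hat\sigma+\xi)\rceil$ further losses, where $a=(c-r-1)/\mathbb E[\hat\sigma+\xi]$. The cost is at most $c$, so

$$\limsup_{c\to\infty}V(G,c)\le\mathbb E[\hat\sigma+\xi]\ \mathbb E\frac{\tilde\sigma^2}{\hat\sigma+\xi}.$$

Let $r\to\infty$ and then $\xi\to0$. □

### Proof of Theorem 1(a) and Corollary 1

*Budget and bias.* A plan is started only when more than $k$ queries remain, so one query is always left for an early exit. Condition on the pool and the selected instances. By backward induction, whenever the loop reaches $i$, the conditional mean of $\sum_{j\ge i}U_j$ is $\sum_{j\ge i}\mu_j$. Thus $\hat R$ is unbiased for $R_M=\frac1M\sum_{i\le M}\mu_i$, and hence for $R_D$.

*A uniform bound.* Put $c_n=n/M$. Then $c_n\to c$ and $c_n\ge1/(2\sqrt k)$. All estimates in this step are uniform in the profile $G'$. Unbiasedness gives

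$$\operatorname{MSE}_{G'}=\mathbb E(\hat R-R_M)^2+\operatorname{Var}(\mu)\Big(\frac1M-\frac1m\Big),$$

and the last term is $o(1/n)$.

A record takes at most $J=2^k(2^k+1)^{k+2}=n^{o(1)}$ values. Let $\mathcal E$ be the event that every empirical record frequency is within $n^{-1/5}$ of its probability. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2J\exp(-2n^{1/10})$. On $\mathcal E$, for large $n$, all plans of order $k$ satisfy

$$|\hat t-t_{G'}|\le\varepsilon,\qquad|\hat v-v_{G'}|\le\varepsilon .$$

Let $\pi$ be a plan of order $k$ with $t_{G'}(\pi)\le c_n-3\varepsilon$. On $\mathcal E$ it is feasible in Step 4. Therefore $v_{G'}(\hat\pi)\le v_{G'}(\pi)+2\varepsilon$ and $t_{G'}(\hat\pi)\le c_n-\varepsilon$.

Imagine running $\hat\pi$ on all remaining instances without the budget check. Given the pilot, the costs are independent, lie in $[0,k]$, and have total mean at most $n-M\varepsilon$. For large $n$ we have $m_0(k+2)+k\le M\varepsilon/2$. An early exit therefore has probability at most $\exp(-M\varepsilon^2/(2k^2))$.

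Since $|\hat R-R_M|\le k+1$, the two exceptional events contribute $o(1/n)$ to the error. In the imagined run, the terms $U_i-\mu_i$ with $i>m_0$ are independent and centered given the pilot. The sum of the pilot errors has second moment at most $m_0/4$. Consequently

$$n\operatorname{MSE}_{G'}\le c_n\,v_{G'}(\pi)+o(1). \tag{6}$$

*Choice of the comparison plan.* For a fixed order $k_0$, the record laws under $G$ and $G'$ differ in total variation by at most $(k_0+2)2^{k_0}d(G,G')$. The cost and second moments of a fixed plan are thus continuous in $d$. Fix $\xi>0$.

If $c>0$, Lemma 1 provides a plan with $t_G<c$ and $cv_G\le V(G,c)+\xi$. For small $\delta$ and large $n$, it can be used in (6) throughout the neighborhood.

If $c=0$, fix a plan and cell means $e_A$ under $G$ with $t_G\,\mathbb E_G(U-e_A)^2\le V(G,0)+\xi$. Under $G'$, use its repetition with $a=(c_n-3\varepsilon)/t_{G'}$. For large $n$ we have $a\le1$ and outputs of size $O(\sqrt k)$, so the repeated plan has order $k$. By (5) and (6),

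$$n\operatorname{MSE}_{G'}\le t_{G'}\,\mathbb E_{G'}(U-e_A)^2+o(1).$$

In both cases, let $n\to\infty$, then $\delta\to0$, then $\xi\to0$.

*Corollary 1.* On $\mathcal E$, we have $c_nv_G(\hat\pi)\ge V(G,c_n)\to V(G,c)>0$. So $v_G(\hat\pi)$ is bounded away from zero, and $\hat v(\hat\pi)/v_G(\hat\pi)\to1$. The pilot, the early exit and $R_M-R_D$ contribute $o_P(n^{-1/2})$. The remaining terms are conditionally i.i.d. and bounded by $k+1=o(\sqrt M)$. The Berry–Esseen theorem completes the proof. □

### Proof of Theorem 1(b)

A process may query an instance arbitrarily often. We first construct nearby profiles under which each instance has only finitely much to reveal. Clipping allows us to assume $\hat R\in[0,1]$.

*Step 1: a finite model.* Choose $K$ with $2^{-K}+1/(2\sqrt K)\le\delta/2$. Draw $(z,\nu)\sim G$ and $K$ losses rounded at level $K$. If $G$ is zero-one, round at level $0$ instead, so that all profiles below are zero-one. Let $\theta$ be the empirical distribution of these losses. It lies in the finite set $\Theta$ of empirical distributions of $K$ grid points. Since $W_1$ is the $L^1$ distance between distribution functions, $\mathbb E\,W_1(\nu,\theta)\le\delta/2$.

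By martingale convergence, there is a partition $\mathcal A_j$ for which the law $Q^\circ_A$ of $\theta$ given the cell is within $\delta/4$ of its law given $z$, in expected total variation. We ignore cells of probability zero. For $0<\gamma<\min\{1,\delta/8\}$, put

$$Q_A=(1-\gamma)Q^\circ_A+\gamma\operatorname{Unif}(\Theta).$$

In the finite model, an instance in cell $A$ has $\theta\sim Q_A$. It carries a string that lists the $K$ values of $\theta$ in uniformly random order, and $\mu$ denotes the mean of $\theta$. A *reading rule* sees the cell, reads a prefix of length $\tau$ sequentially, and returns a bounded $U$. It may randomize and may be biased.

Let $\varphi(\beta,t)$ be the infimum of $\mathbb E_Q(U-\mu)^2$ over rules with $\mathbb E_Q\tau\le t$ and bias $\mathbb E[U-\mu\mid A,\theta]=\beta(A,\theta)$.

A rule with zero bias becomes a plan when it is fed the first $K$ rounded losses of an instance, because their order is uniform given $(z,\nu,\theta)$. This plan has

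$$t_G\le\frac{\mathbb E_Q\tau}{1-\gamma},\qquad v_G\le\frac{\mathbb E_Q(U-\mu)^2}{1-\gamma}+\frac1{4K}.$$

The last term bounds the variance of the mean of $\theta$ given $\nu$. Therefore, for $c>0$,

$$c\,\varphi(0,c)\ \ge\ (1-\gamma)^2\,V\Big(G,\frac c{1-\gamma}\Big)-\frac c{4K}. \tag{7}$$

*Step 2: duality.* Let $c>0$. Mixing rules shows that $\varphi$ is convex. It is finite for every $\beta$ and every $t>0$, since a rule can read the whole string with small probability and then return any function of $(A,\theta)$. So $\varphi$ has a subgradient at $(0,c)$. As $Q$ has full support, there are a function $h(A,\theta)$ and a number $\lambda\ge0$ such that every reading rule satisfies

$$\mathbb E_Q\big[(U-\mu)^2-2h\,(U-\mu)+\lambda\tau\big]\ \ge\ \varphi(0,c)+\lambda c . \tag{8}$$

We may assume $\mathbb E_Q[h\mid A]=0$. Indeed, let $\bar h=\mathbb E_Q[h\mid A]$. Applying (8) to $U+\bar h$ gives (8) for $U$ and $h-\bar h$, with $\mathbb E\bar h^2$ added on the right.

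For $0\le u\le m^{-1/4}$, let $G_u$ have the same score distribution as $G$, and let $\nu=\theta\sim(1+uh)Q_A$ given $z\in A$. For large $m$ this is a profile with $d(G,G_u)\le\delta$.

Put $h_u=h/(1+uh)$ and $L=\max|h|$. Then $\mathbb E_u[h_u\mid A]=0$, and $|h_u|\le2L$ for large $m$. Since $(1+uh)h_u=h$, inequality (8) shows that every rule with $|U|\le1+2L$ satisfies

$$\mathbb E_u\big[(U-\mu)^2-2h_u(U-\mu)+\lambda\tau\big]\ \ge\ \varphi(0,c)+\lambda c-Cu , \tag{9}$$

where $C=L\big((2+2L)^2+\lambda K\big)$.

*Step 3: from one instance to the pool.* Simulate the process under $G_u$ as follows. Suppose it queries an instance of which $r$ entries have been read. With probability $r/K$, return a uniformly chosen one of these entries. Otherwise read and return the next entry. This is sampling with replacement from $\theta$, and it reads at most $n$ entries in total.

Let $\mathcal F$ be generated by the scores, all auxiliary randomness and the entries read. Once the scores and the randomness are fixed, each possible transcript prescribes one prefix of each string. Given $\mathcal F$, the strings are therefore independent, and the law of each depends only on its own cell and prefix.

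Write $h_i=h_u(A_i,\theta_i)$, let $\tau_i$ be the number of entries read from string $i$, and put

$$X=m\hat R-\sum_i\mu_i,\qquad H=\sum_ih_i,\qquad U_i=\mathbb E_u[\mu_i+h_i\mid\mathcal F].$$

The pair $(\tau_i,U_i)$ is a reading rule with $|U_i|\le1+2L$. Its internal randomization consists of the other instances, the auxiliary randomness and the position of $z_i$ within its cell.

The estimate is $\mathcal F$-measurable, and the $h_i$ are independent and centered. Hence

$$\begin{aligned}\mathbb E_u[X^2-2XH]&=\mathbb E_u(X-H)^2-\mathbb E_uH^2\\&\ge\sum_i\mathbb E_u\big[\operatorname{Var}_u(\mu_i+h_i\mid\mathcal F)-h_i^2\big]\\&=\sum_i\mathbb E_u\big[(U_i-\mu_i)^2-2h_i(U_i-\mu_i)\big]\\&\ge m\big(\varphi(0,c)+\lambda c-Cu\big)-\lambda n ,\end{aligned}\tag{10}$$

where the last line uses (9) and $\sum_i\tau_i\le n$.

*Step 4: the bias.* Let $B=\sup_u\mathbb E_uX^2$. The function $u\mapsto\mathbb E_uX=\mathbb E_0[X\prod_i(1+uh(A_i,\theta_i))]$ has derivative $\mathbb E_u[XH]$ and is bounded in absolute value by $\sqrt B$. By the mean value theorem, some $u$ has $|\mathbb E_u[XH]|\le2m^{1/4}\sqrt B$. At this $u$, inequality (10) gives

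$$\frac Bm+4m^{-1/4}\sqrt{\frac Bm}\ \ge\ \varphi(0,c)-o(1).$$

Since $\sup_un\operatorname{MSE}_{G_u}=nB/m^2$, it follows that

$$\liminf_n\ \sup_u\ n\operatorname{MSE}_{G_u}\ \ge\ c\,\varphi(0,c). \tag{11}$$

For $c>0$, the claim follows from (7) and Lemma 1 by letting $\gamma\to0$ and $K\to\infty$.

*Step 5: large pools.* Suppose $n/m\to0$. Fix $c'>0$ smaller than every cell probability, and let $m'=\lceil n/c'\rceil$. A pool of size $m'$ has at least $n$ instances in each cell, except with exponentially small probability.

On that event, we can run the given process on the smaller pool. Generate $m$ artificial scores, and match each newly queried instance with an unused real instance from the same cell. Under the profiles $G_u$ constructed for $(c',m')$, the resulting estimate has the same law as the original one. On the exceptional event, return $0$.

The two pool risks are within $1/(2\sqrt m)$ and $1/(2\sqrt{m'})$ of the population risk in $L^2$. The triangle inequality and (11) give

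$$\liminf_n\ \sup_u\sqrt{n\operatorname{MSE}_{G_u}}\ \ge\ \sqrt{c'\varphi(0,c')}-\tfrac12\sqrt{c'} .$$

Apply (7), and let $c'\to0$ and then $\gamma\to0$. □

### Proof of Theorem 2

Write $\bar x=1-x$, $\lambda=e\bar e$ and $\sigma^2=\eta\bar\eta$. We may assume $\lambda>0$.

*Step 1: two-point distributions.* The claim is equivalent to

$$\gamma^2\,\mathbb E(U-e)^2+\lambda\,\mathbb E\tau\ge2\gamma\lambda\qquad\text{for all }\gamma>0 .$$

For fixed $e$, the left side is the expectation of a polynomial in $\eta$. Every law with mean $e$ is a mixture of laws with mean $e$ on at most two points. By linearity and continuity, we may assume that $\eta$ takes two values $0<\eta_0<e<\eta_1<1$, with probabilities $w_0$ and $w_1$. By symmetry, assume $e\le1/2$.

*Step 2: a test variable.* We will choose $b=b(\eta)$ with $\mathbb E[b\bar\eta]=\bar e$. Put $a=\bar e-b\bar\eta$, so that $\mathbb Ea=0$, and define

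$$Z_t=a+b\sum_{i\le t}(Y_i-\eta).$$

Differentiating $\mathbb E[U\mid\eta]=\eta$ gives $\mathbb E[U\sum_{i\le\tau}(Y_i-\eta)\mid\eta]=\sigma^2$. Thus

$$\mathbb E[(U-e)Z_\tau]=\mathbb E[a\eta+b\eta\bar\eta]=\lambda .$$

Let $\hat Z$ be the conditional mean of $Z_\tau$ given the randomization and the observed losses. Then $\mathbb E[(U-e)\hat Z]=\lambda$ as well. By Cauchy–Schwarz, it suffices to prove

$$\mathbb E\hat Z^2\le\lambda\,\mathbb E\tau . \tag{12}$$

Condition on the randomization. Either $\tau\equiv0$, in which case $\hat Z=0$, or $\tau\ge1$. In the latter case, Wald's second identity gives

$$\mathbb EZ_\tau^2=\mathbb EZ_1^2+\mathbb E[b^2\sigma^2(\tau-1)]. \tag{13}$$

If $\eta_1\ge\bar e$, take $b\equiv1$. Then $Z_1=Y_1-e$ and $\sigma^2\le\lambda$ at both points, so (13) proves (12).

From now on, $e<\eta_1<\bar e$. Take $b_1=\sqrt\lambda/\sigma_1<1$, and determine $b_0$ from $\mathbb E[b\bar\eta]=\bar e$. Put $r=\lambda-b_0^2\sigma_0^2$.

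*Step 3: the path of zeros.* Suppose the first $t$ losses are zero. The posterior probability $\omega_t$ of $\eta_1$ satisfies $\omega_0=w_1$ and

$$\omega_{t+1}=\psi(\omega_t)\le\omega_t,\qquad\psi(\omega)=\frac{\omega\bar\eta_1}{\omega\bar\eta_1+(1-\omega)\bar\eta_0}.$$

The value of $Z_t$ at $\eta_1$ minus its value at $\eta_0$ is $\Delta_t=\Delta_0-tg$, where $g=b_1\eta_1-b_0\eta_0$. The probability of this path times the conditional variance of $Z_t$ is

$$\Phi_t=w_0\,\bar\eta_0^{\,t}\,\omega_t\,\Delta_t^2 .$$

After a first loss of zero, $Z_1=\bar e-b$, so $\Delta_1=b_0-b_1$. The relations $\mathbb Ea=0$ and $\mathbb E[b\bar\eta]=\bar e$ give

$$w_0\Delta_0=\bar e-b_1\bar\eta_1,\qquad w_0\bar\eta_0\Delta_1=\bar e(1-b_1)>0 .$$

Next,

$$\bar e-b_1\bar\eta_1-\sqrt{\bar\eta_1}\,(1-b_1)=\bar e-\sqrt{\bar\eta_1}+\frac{\sqrt{\lambda\eta_1}}{1+\sqrt{\bar\eta_1}}\ \ge\ 0,$$

because the middle expression increases with $\eta_1$ and vanishes at $\eta_1=e$. Hence

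$$\bar e\,\Delta_0\ge\bar\eta_0\sqrt{\bar\eta_1}\,\Delta_1>0 . \tag{14}$$

Define $F(\omega)=\omega\Delta_0^2-\bar\eta_0\psi(\omega)\Delta_1^2$. On $[0,w_1]$ the denominator of $\psi$ is at least $\bar e$, so $\psi'\le\bar\eta_0\bar\eta_1/\bar e^2$. By (14), $F$ is nondecreasing on this interval.

We now compute $\mathbb EZ_1^2$ in two ways. Conditioning on $\eta$ gives $\Phi_0+\lambda-w_0r$. On the other hand, $Z_1=\bar e$ when $Y_1=1$, and $Z_1$ has conditional mean $-e$ when $Y_1=0$. Conditioning on $Y_1$ therefore gives

$$\mathbb EZ_1^2=\lambda+\Phi_1 . \tag{15}$$

It follows that $r=(\Phi_0-\Phi_1)/w_0=F(w_1)\ge F(0)=0$. This in turn gives

$$b_0\eta_0\le\sqrt{\lambda\eta_0/\bar\eta_0}<\sqrt{\lambda\eta_1/\bar\eta_1}=b_1\eta_1,$$

so $g>0$ and $\Delta_t$ decreases.

Let $\Phi_t^+$ be $\Phi_t$ with $\Delta_t$ replaced by its positive part. Since $\omega_{t+1}\le\omega_t$, the function

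$$\Delta\mapsto\omega_t(\Delta)_+^2-\bar\eta_0\,\omega_{t+1}(\Delta-g)_+^2$$

is nondecreasing. Its value at $\Delta_t$ is at most its value at $\Delta_0$, which is $F(\omega_t)\le F(w_1)=r$. Thus

$$\Phi_t^+-\Phi_{t+1}^+\le r\,w_0\,\bar\eta_0^{\,t}. \tag{16}$$

*Step 4: conclusion.* Let $T\ge1$ be the time at which the rule stops along the path of zeros. Since $\Phi_1=\Phi_1^+$ and $\Phi_T\ge\Phi_T^+$, summing (16) gives

$$\Phi_1-\Phi_T\le r\,w_0\sum_{t=1}^{T-1}\bar\eta_0^{\,t}\le r\,w_0\,\mathbb E[\tau-1\mid\eta_0].$$

The expected conditional variance of $Z_\tau$ given the observed losses is at least $\Phi_T$. With (13) and (15),

$$\mathbb E\hat Z^2\le\mathbb EZ_\tau^2-\Phi_T=\lambda\,\mathbb E\tau+\Phi_1-\Phi_T-r\,w_0\,\mathbb E[\tau-1\mid\eta_0]\le\lambda\,\mathbb E\tau .$$

This is (12). □
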